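\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gs}{\gamma_{\mathrm{span}}}
\newcommand{\gf}{\gamma_{\mathrm{fix}}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Rates for Private Zeroth-Order Optimization\\ with Public Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A central obstacle in differentially private (DP) training is that the error grows with the model dimension. Zeroth-order methods that search only along $k$ public gradients avoid this growth, but their known guarantees are slow. For PAZO-P of Gong and Li, the bound on the squared gradient norm is at best $\tilde O(\sqrt k/(n\eps))$ on top of a floor that is linear in the mismatch between public and private gradients. In this work, we lower the floor and determine the optimal excess over it. Our first algorithm competes with the best linear combination of public gradients at every iterate, and has excess error $\tilde O((\sqrt k/(n\eps))^{4/3})$. Our second competes with the best fixed combination, and has excess error $\tilde O(k/(n\eps)^2)$. Both floors are at most quadratic in the mismatch, and they can vanish even when the mismatch is large. Both algorithms handle smooth non-convex losses in any dimension, using $2k$ evaluations of the private objective per iteration. We prove that, for every $k\ge7$, both excess rates are optimal up to logarithmic factors among all DP algorithms, including those with unlimited computation and full access to the losses.
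\end{abstract}

\section{Introduction}

Differential privacy (DP) limits what a trained model reveals about any one of its $n$ training records. The usual way to obtain it is to perturb every coordinate of every gradient~\cite{abadi}. This requires per-sample gradients, and it yields errors that grow polynomially with the number of parameters $d$.

Zeroth-order methods dispense with per-sample gradients~\cite{dpzero}, and public data can remove the dependence on $d$~\cite{zhou}. Gong and Li~\cite{pazo} combine the two ideas in their PAZO algorithms. In particular, PAZO-P computes $k$ public gradients at each iterate and queries the private loss only within their span. Suppose that the full public and private gradients differ by at most $\gamma$. With the dependence on $n\eps$ restored from its proof, Theorem 4.2 of~\cite{pazo} reads
\begin{equation}\label{eq:pazo}
\frac1T\sum_{t<T}\E\norm{\nabla f(x_t)}^2\le O\left(\sqrt{\gamma^2+\frac{\sigma_2^2}{b'}}+\frac{\sigma_1^2}{b}\right)+\tilde O\left(\frac{k}{n\eps}\right).
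\end{equation}
Here $\sigma_1^2/b$ and $\sigma_2^2/b'$ are the variances of the private and public batch gradients. For bounded losses, they reduce $k$ to $\sqrt k$.

Gradient descent on the public loss alone already reaches error $\gamma^2$, so~\eqref{eq:pazo} does not show what the private queries contribute. Their real use is to find a better combination of public gradients than the plain average. In this work, we ask how well a private algorithm can compete with the best such combination, and we answer the question up to logarithmic factors (Table~\ref{tab:rates}). We make three contributions.

\begin{enumerate}[leftmargin=*]
\item \textbf{Algorithm design.} ZO-C correlates its privacy noise over time, and cancels the bias that appears when later public subspaces depend on earlier noise. ZO-R learns the coefficients of the public gradients by online regression.
\item \textbf{Convergence analysis.} Under the assumptions of~\cite{pazo}, both methods have a floor of at most $\gamma^2+\sigma_2^2/(kb')$. The term $\sqrt k/(n\eps)$ improves to its power $4/3$ for ZO-C and to its square for ZO-R. The floors we actually prove are the residuals of the best combinations, which can be zero when $\gamma$ is large.
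\item \textbf{Lower bounds.} Both exponents are optimal for their respective floors. The lower bounds allow any number of queries of any order, and they require privacy only for the final output.
\end{enumerate}

\begin{table}[t]
\centering
\small
\caption{Bounds on the expected squared gradient norm, omitting logarithms and regularity constants. We write $\bar\gamma^2=\gamma^2+\sigma_2^2/b'$. Along any trajectory, $\gs\le\gf\le\bar\gamma$ (Section~\ref{sec:conv}). Entries in brackets require a bounded loss.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Method & Floor & Excess over the floor\\
\midrule
DPZero~\cite{dpzero} & none & $\sqrt d/(n\eps)$\\
First-order variance reduction~\cite{arora,tran} & none & $(\sqrt d/(n\eps))^{4/3}$\\
Projected DP-SGD~\cite{zhou} & subspace error & $k/(n\eps)$\\
PAZO-M~\cite{pazo} & $O(\bar\gamma^2+\sigma_1^2/b)$ & $\sqrt d/(n\eps)$ \ $[d^{1/4}/(n\eps)]$\\
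PAZO-P~\cite{pazo} & $O(\bar\gamma+\sigma_1^2/b)$ & $k/(n\eps)$ \ $[\sqrt k/(n\eps)]$\\
PAZO-S~\cite{pazo}, or public data only & $O(\bar\gamma^2)$ & none\\
\midrule
ZO-C (Theorems~\ref{thm:C} and~\ref{thm:lowC}) & $\gs^2$ & $(\sqrt k/(n\eps))^{4/3}$, optimal\\
ZO-R (Theorems~\ref{thm:R} and~\ref{thm:lowR}) & $\gf^2$ & $k/(n\eps)^2$, optimal\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work and Preliminaries}

\paragraph{Differential privacy.} A dataset $D=(\xi_1,\dots,\xi_n)$ defines the objective $f(x)=\frac1n\sum_if(x;\xi_i)$ on $\R^d$. Two datasets are neighbors if they differ in one record. Removing a record is the special case of replacing it by one with zero loss, with the normalizer $n$ public.

\begin{definition}[Differential privacy~\cite{dmns}]
An algorithm $\mathcal M$ is $(\eps,\delta)$-DP if $\Pr(\mathcal M(D)\in O)\le e^\eps\Pr(\mathcal M(D')\in O)+\delta$ for all neighbors $D,D'$ and all events $O$.
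\end{definition}

Throughout, $n\ge2$, $0<\eps\le1$, $0<\delta\le1/e$, and
\[
\kappa:=\frac{\sqrt{\log(1/\delta)}}{n\eps}.
\]

\begin{lemma}[Gaussian composition~\cite{zcdp}]\label{lem:gauss}
Suppose that an algorithm makes a sequence of releases, each a function of the dataset plus isotropic Gaussian noise. The function and the noise level may depend on earlier releases and on independent randomness. Suppose that, for every history, the $\ell_2$-sensitivity of release $i$ is at most $\mu_i$ times its noise standard deviation. If $\sum_i\mu_i^2\le1/(2n\kappa)^2$, then the algorithm is $(\eps,\delta)$-DP.
\end{lemma}

Indeed, by~\cite{zcdp} the algorithm is $z$-zCDP with $z=\frac12\sum_i\mu_i^2\le\eps^2/(8\log(1/\delta))$, and hence it is $(z+2\sqrt{z\log(1/\delta)},\delta)$-DP.

\paragraph{Zeroth-order optimization.} At iterate $x_t$, a public oracle returns a matrix $G_t\in\R^{d\times k}$. It may depend on the iterates so far, on earlier public matrices, and on fresh randomness. In PAZO-P its columns are gradients of $k$ public mini-batches. Let $P_t$ be the orthogonal projector onto its column span, and let $(u_l)$ be an orthonormal basis of that span computed from $G_t$. We use the two-point estimate
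\begin{equation}\label{eq:zo}
\hat g_t:=\sum_l\frac{f(x_t+\lambda u_l)-f(x_t-\lambda u_l)}{2\lambda}\,u_l=P_t\nabla f(x_t)+r_t .
\end{equation}
For an $L$-smooth loss, each difference quotient is within $L\lambda/2$ of the directional derivative. So the error $r_t$ lies in the range of $P_t$, and it is an average of $n$ per-record vectors of norm at most $\omega:=\sqrt kL\lambda/2$.

\paragraph{Differentially private non-convex optimization.} Without public data, DPZero~\cite{dpzero} reaches squared gradient norm $\tilde O(\sqrt d/(n\eps))$ for general smooth losses. Arora et al.~\cite{arora} and Tran and Cutkosky~\cite{tran} reach $\tilde O((\sqrt d/(n\eps))^{4/3})$ with gradients, by exploiting the low sensitivity of gradient differences. We take two ideas from them: noise proportional to the step length~\cite{arora}, and a damped recursion on gradient differences~\cite{tran}. Lowy, Ullman and Wright~\cite{lowy} improve the rate for $d<n\eps$ with an exponential-time warm start on a bounded domain. The lower bound in~\cite{arora} is $\tilde\Omega(d/(n\eps)^2)$. All of these general bounds depend on $d$.

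\paragraph{Public data.} Zhou, Wu and Banerjee~\cite{zhou} project noisy gradients onto a moving public subspace and obtain the privacy term $\tilde O(k/(n\eps))$. Kairouz et al.~\cite{kairouz} use public subspaces for convex problems, and Ullah et al.~\cite{ullah} prove limits on the benefit of public data in the convex case. Chen et al.~\cite{chen} privately learn a mixture of public datasets for pre-training. We know of no earlier dimension-free privacy term that decays faster than $1/(n\eps)$ for general non-convex losses and moving public subspaces.

\paragraph{Reusing noise under adaptive queries.} When a query depends on earlier answers, it can align with noise that is reused. Russo and Zou~\cite{russo} and Wang, Lei and Fienberg~\cite{wang} limit this effect by masking each answer with fresh noise, at a cost polynomial in the number of queries. Our calculation at a single noise level follows the Gaussian conditioning in~\cite{wang}. The closest work is by Nikolov and Tang~\cite{nikolov}, who use a layered construction to answer adaptive linear queries about one fixed private vector. In our setting the vector moves, and its sensitivity depends on earlier answers. We handle this with a linear filter whose levels telescope as in multilevel Monte Carlo~\cite{giles}.

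\section{Private Zeroth-Order Optimization in Public Subspaces}

Both algorithms access the private data only through~\eqref{eq:zo}, and both output an iterate chosen uniformly from $x_0,\dots,x_{T-1}$. The constants $M$ and $L$ bound the Lipschitz constant and the smoothness of each loss (Assumption~\ref{as:loss}). All vectors written $\zeta$, $\zeta'$ or $\zeta''$ are independent draws from $\mathcal N(0,I_d)$.

\subsection{ZO-C: \underline{C}orrelating the Noise across Public Subspaces}

PAZO-P adds independent noise at every step, so it pays repeatedly for per-record gradients that barely change. With $q=1-\beta$, the difference $\nabla f(x_t)-q\nabla f(x_{t-1})$ has sensitivity only $2(\beta M+L\norm{x_t-x_{t-1}})/n$. Privatizing these differences amounts to adding a slowly varying noise $z_t=qz_{t-1}+\tau_t\zeta_t$ to the gradient.

The difficulty is that $P_t$ depends on $x_t$, and hence on the noise. The last $1/\beta$ steps may have exposed $k/\beta$ coordinates of $z_t$, and a single later direction can collect the energy of all of them. This would cancel the gain from correlation.

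ZO-C therefore maintains $J+1$ independent copies $z_{0,t},\dots,z_{J,t}$ of the noise. Copy $j$ is observed only through a fresh mask, whose variance is $2^j$ times the nominal variance $v_t$ of the copy. Level $0$ has small variance but may be biased, while level $J$ has large variance and little bias. The vector $c_{j,t}$ tracks the difference between the biases of levels $j$ and $j+1$. Subtracting all of these vectors from level $0$ leaves both small variance and small bias (Lemma~\ref{lem:noise}).

\begin{algorithm}[h]
\caption{ZO-C}\label{alg:C}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, horizon $T$, top level $J$, decay $\beta\in(0,1]$, smoothing parameter $\lambda$
\State $q\gets1-\beta$, \ $v_{-1}\gets0$, \ $z_{j,-1}\gets0$, \ $c_{j,0}\gets0$, \ $\tau_0\gets7\kappa M\sqrt{J+1}$
\For{$t=0,\dots,T-1$}
\State Obtain $G_t$, and compute $P_t$ and $\hat g_t$ by~\eqref{eq:zo}
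\State If $t\ge1$, set $\tau_t\gets7\kappa\sqrt{(J+1)T}\,(\beta M+L\norm{x_t-x_{t-1}})$
\State $v_t\gets q^2v_{t-1}+\tau_t^2$
\For{$j=0,\dots,J$}
\State $z_{j,t}\gets qz_{j,t-1}+\tau_t\zeta_{j,t}$, \quad $o_{j,t}\gets P_t\big(z_{j,t}+\sqrt{2^jv_t}\,\zeta'_{j,t}\big)$
\EndFor
\State $\nu_t\gets o_{0,t}-P_t\sum_{j<J}c_{j,t}$
\State $c_{j,t+1}\gets q\big[c_{j,t}+2^{-j}(o_{j,t}-o_{j+1,t}-P_tc_{j,t})\big]$ for each $j<J$
\State $\tilde g_t\gets\hat g_t+\nu_t+7\kappa\omega\sqrt T\,P_t\zeta''_t$
\State $x_{t+1}\gets x_t-\tilde g_t/(2L)$
\EndFor
\end{algorithmic}
\end{algorithm}

We will take $J=O(\log n)$, so the filter stores $O(\log n)$ vectors. The last term of $\tilde g_t$ hides the finite-difference error, and it vanishes as $\lambda\to0$.

\subsection{ZO-R: \underline{R}egressing on the Public Gradients}

If one weight vector works along the whole trajectory, there is no need to estimate it anew at each step. ZO-R treats the noisy estimate $\hat g_t$ as a label for the features $G_t$, and updates its weights by an online Newton step~\cite{hazan}. The model moves along the prediction $G_tw_t$. The label variance grows linearly with $T$, but the regret is only about $k\log T$ times that variance. A longer run therefore increases the average error only logarithmically. We write $\norm w_H^2=w^\top Hw$.

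\begin{algorithm}[h]
\caption{ZO-R}\label{alg:R}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, horizon $T$, smoothing parameter $\lambda$
\State $w_0\gets0\in\R^k$, \ $H_{-1}\gets M^2I_k$, \ $\sigma\gets8\kappa M\sqrt T$
\For{$t=0,\dots,T-1$}
\State Obtain $G_t$, and compute $\hat g_t$ by~\eqref{eq:zo}
\State $x_{t+1}\gets x_t-G_tw_t/L$
\State $H_t\gets H_{t-1}+G_t^\top G_t$, \quad $s_t\gets G_t^\top(G_tw_t-\hat g_t-\sigma\zeta_t)$
\State $w_{t+1}\gets\arg\min_{\norm w\le1}\norm{w-w_t+H_t^{-1}s_t}_{H_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantees}

\begin{theorem}[Privacy]\label{thm:priv}
Suppose that the loss of every possible record is $M$-Lipschitz and $L$-smooth, and that $\omega\le M$. Then the entire sequence of iterates of either algorithm is $(\eps,\delta)$-DP.
\end{theorem}

The proof is in Appendix~\ref{app:priv}. It uses no similarity between the public and private data. As in~\cite{arora,tran}, the sensitivities are controlled by the regularity of the loss.

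\section{Convergence Analysis}\label{sec:conv}

As in~\cite{pazo}, we measure similarity along the trajectory of the algorithm being analyzed. We use two measures, which differ in whether the weights may change from step to step.

\begin{definition}[Similarity floors]
For a run of length $T$, let
\[
\gs^2:=\frac1T\sum_{t<T}\E\min_{w\in\R^k}\norm{\nabla f(x_t)-G_tw}^2,\qquad
\gf^2:=\min_{\norm w\le1}\frac1T\sum_{t<T}\E\norm{\nabla f(x_t)-G_tw}^2 .
\]
\end{definition}

In the setting of~\cite{pazo}, the data are \emph{$\gamma$-similar}: the public objective $f'$ satisfies $\norm{\nabla f'(x_t)-\nabla f(x_t)}\le\gamma$ for all $t$. Each column of $G_t$ averages $b'$ independent unbiased estimates of $\nabla f'(x_t)$ with variance at most $\sigma_2^2$. Taking $w=(1/k,\dots,1/k)$ gives
\begin{equation}\label{eq:floors}
\gs^2\le\gf^2\le\gamma^2+\frac{\sigma_2^2}{kb'} .
\end{equation}
The gap can be large. For example, let the columns be gradients of $k$ public class losses, and let the private objective reweight these classes. Then $\gf=0$, although $\gamma$ may be of order $M$.

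\begin{assumption}\label{as:loss}
For every record $\xi$, the loss $f(\cdot;\xi)$ is $M$-Lipschitz and $L$-smooth.
\end{assumption}

\begin{assumption}\label{as:gap}
The initial gap satisfies $f(x_0)-\inf f\le\Delta$, where $\Delta>0$.
\end{assumption}

In both theorems we choose $\lambda$ so that $\omega\le M\min\{1,\kappa^2\}$.

\begin{theorem}[Convergence of ZO-C]\label{thm:C}
Let Assumptions~\ref{as:loss} and~\ref{as:gap} hold, and let the public oracle be arbitrary. Choose
\[
J=\lceil2\log_2n\rceil,\quad \rho^2=1323\,(J+1)^3k\kappa^2,\quad T=\left\lceil\Big(\frac{L\Delta}{M^2\rho^4}\Big)^{1/3}\right\rceil,\quad\beta=2\rho^2T .
\]
If $\beta\le1$, then Algorithm~\ref{alg:C} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t<T}\E\norm{\nabla f(x_t)}^2\le\gs^2+20\,(L\Delta M\rho^2)^{2/3}+13M^2\rho^2 .
\end{equation}
If $\beta>1$, then the last two terms sum to at least $M^2$, so $x_0$ already meets the bound.
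\end{theorem}

For constant $L$, $\Delta$ and $M$, the bound is $\gs^2+\tilde O((\sqrt k/(n\eps))^{4/3})$. By~\eqref{eq:floors}, it improves both the floor and the privacy term of~\eqref{eq:pazo}, and it needs no bound on the loss. The subspaces may change arbitrarily between steps, and the per-record private gradients need not be close to them.

There is no term $\sigma_1^2/b$ because each query uses all $n$ records. The total number of per-record evaluations is $2knT=\tilde O(k^{1/3}n^{7/3}\eps^{4/3})$, which does not depend on $d$. Taking $G_t=I_d$ recovers the rate of~\cite{arora,tran} up to logarithms.

\begin{theorem}[Convergence of ZO-R]\label{thm:R}
Let Assumptions~\ref{as:loss} and~\ref{as:gap} hold, and let every column of every $G_t$ have norm at most $M$. With $T=\lceil(k+L\Delta/M^2)/\kappa^2\rceil$, Algorithm~\ref{alg:R} satisfies
\[
\frac1T\sum_{t<T}\E\norm{\nabla f(x_t)}^2\le\gf^2+\frac{82M^2k\log(1/\delta)\log(1+T)}{(n\eps)^2}.
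\]
\end{theorem}

Up to the factor $\log(1+T)$, the excess is the cost of privately estimating one $k$-dimensional mean. The smoothness and the initial gap enter only through this logarithm. Both theorems are proved in Appendix~\ref{app:conv}.

\section{Lower Bounds}

In this section, the public oracle returns the exact gradients of $k$ fixed public losses, and $P(x)$ projects onto their span at $x$. The algorithm knows all public losses and the losses of its own records completely, and it releases a single point $\hat x$. By Pythagoras' theorem, the excess of $\norm{\nabla f(\hat x)}^2$ over the span floor at $\hat x$ equals $\norm{P(\hat x)\nabla f(\hat x)}^2$. This is the quantity that Theorem~\ref{thm:C} bounds.

Let $\rho_0:=\sqrt k/(n\eps)$. For a sufficiently small absolute constant $c>0$, we assume that
\begin{equation}\label{eq:regime}
k\ge7,\qquad\delta\le c/n,\qquad\rho_0\le c\min\{1,L\Delta/M^2\}.
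\end{equation}
All losses below, public and private, are $M$-Lipschitz and $L$-smooth. All datasets satisfy Assumption~\ref{as:gap} with $x_0=0$.

\begin{theorem}[Optimality of ZO-C]\label{thm:lowC}
Assume~\eqref{eq:regime} and $d\ge k\,(L\Delta/(M^2\rho_0))^{2/3}$. There are a private loss and $k$ public losses such that every $(\eps,\delta)$-DP algorithm has, on some dataset,
\[
\E\norm{P(\hat x)\nabla f(\hat x)}^2\ge\frac{c}{\log^5n}\min\big\{(L\Delta M\rho_0^2)^{2/3},\,M^2\big\}.
\]
\end{theorem}

Under~\eqref{eq:regime} we have $M^2\rho_0^2\le(L\Delta M\rho_0^2)^{2/3}$, and error $M^2$ is trivial to achieve. So Theorem~\ref{thm:C} is tight in each of $k,n,\eps,L,\Delta,M$, up to powers of $\log n$ and $\log(1/\delta)$.

The hard loss has a clock coordinate and $K$ blocks, each of which carries a mean estimation problem. The public span exposes only the one or two blocks that the clock points to. Once these are solved, they push the clock forward. The loss is periodic in the clock, so the clock has no endpoint at which to rest. The only substantial backward force is the average correlation of all $K$ blocks with their private means. A small projected gradient therefore forces the output to correlate with a mean of dimension about $Kk$.

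\begin{theorem}[Optimality of ZO-R, and necessity of a floor]\label{thm:lowR}
Assume~\eqref{eq:regime}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $d\ge k$. There are losses and a family of datasets with $\gf=0$ along every trajectory, such that every $(\eps,\delta)$-DP algorithm has $\E\norm{\nabla f(\hat x)}^2\ge cM^2k/(n\eps)^2$ on one of them.
\item Let $0<\gamma\le\min\{M,\sqrt{2L\Delta}\}$ and $d\ge2\lceil(32n\eps)^2\rceil$. There are losses and a family of datasets that are $\gamma$-similar at every point, such that every $(\eps,\delta)$-DP algorithm has $\E\norm{\nabla f(\hat x)}^2\ge\gamma^2/256$ on one of them.
\end{enumerate}
\end{theorem}

By part (b), a dimension-free bound stated only in terms of $\gamma$ cannot beat public-only training by more than a constant factor. This is why we use the finer floors $\gs$ and $\gf$. Theorem~\ref{thm:lowR} follows the standard reduction to mean estimation~\cite{bst,arora}. Both theorems are proved in Appendix~\ref{app:low}.

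\section{Conclusion and Future Work}

We determined the cost of privately competing with the best combination of $k$ public gradients in smooth non-convex optimization. It is $\tilde\Theta((\sqrt k/(n\eps))^{4/3})$ when the combination may vary with the iterate, and $\tilde\Theta(k/(n\eps)^2)$ when it is fixed. Function evaluations suffice in both cases.

Several questions remain. Theorem~\ref{thm:lowC} concerns the excess over the span floor with leading constant one. It does not rule out a smaller excess over a larger multiple of that floor, and it does not settle the optimal rate without public data. Our algorithms evaluate the full private objective, and we have not tested them empirically. A mini-batch version of ZO-C with the same rate would be useful in practice.

\appendix

\section{Algorithm Details}\label{app:priv}

We prove Theorem~\ref{thm:priv} by writing each algorithm as a post-processing of Gaussian releases.

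\subsection{Privacy of ZO-C}

Consider a mechanism that releases, at step $t$,
\[
Y_{j,t}=\nabla f(x_t)-q\nabla f(x_{t-1})+\tau_t\zeta_{j,t}\quad(0\le j\le J),\qquad Y'_t=r_t+7\kappa\omega\sqrt T\,\zeta''_t ,
\]
where the term $q\nabla f(x_{t-1})$ is omitted for $t=0$. This mechanism is used only in the analysis.

These releases determine the trajectory, given the public randomness and the masks $\zeta'$. Indeed, suppose that $x_0,\dots,x_t$ are known. Then so are $P_t$, $\tau_t$ and $v_t$. Telescoping gives $\sum_{s\le t}q^{t-s}Y_{j,s}=\nabla f(x_t)+z_{j,t}$. Adding the mask and projecting yields
\[
\bar o_{j,t}:=P_t\nabla f(x_t)+o_{j,t}.
\]
Since $\bar o_{j,t}-\bar o_{j+1,t}=o_{j,t}-o_{j+1,t}$, the recursion for $c_{j,t}$ can be run from the releases. Finally, $P_tr_t=r_t$, so
\[
\tilde g_t=\bar o_{0,t}-P_t\sum_{j<J}c_{j,t}+P_tY'_t ,
\]
and this determines $x_{t+1}$.

Now fix a history. For $t\ge1$, every record satisfies
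\[
\norm{\nabla f(x_t;\xi)-q\nabla f(x_{t-1};\xi)}\le\beta M+L\norm{x_t-x_{t-1}},
\]
and the sensitivity of $Y_{j,t}$ is at most $2/n$ times this bound. The sensitivities of $Y_{j,0}$ and $Y'_t$ are at most $2M/n$ and $2\omega/n$. So each of the three families $(Y_{j,0})_j$, $(Y_{j,t})_{j,\,t\ge1}$ and $(Y'_t)_t$ contributes at most $4/(7n\kappa)^2$ to the sum in Lemma~\ref{lem:gauss}. Since $12/49<1/4$, the lemma applies. \qed

\subsection{Privacy of ZO-R}

The algorithm uses the data only through $\hat g_t+\sigma\zeta_t$. The vector $\hat g_t$ is an average of per-record vectors of norm at most $M+\omega\le2M$, so its sensitivity is at most $4M/n$. Since $T(4M/(n\sigma))^2=1/(2n\kappa)^2$, Lemma~\ref{lem:gauss} applies. \qed

\section{Detailed Convergence Analysis}\label{app:conv}

Fix the dataset. Sums over $t$ range over $0\le t<T$. By induction on $t$, the iterates and noise vectors of both algorithms have finite second moments.

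\subsection{The Noise Lemma}

If $P_t$ and the noise levels were fixed in advance, then $\E\norm{P_tz_{0,t}}^2$ would be at most $kv_t$. The next lemma recovers this bound on average, up to a factor $O(J^2)$, when they are chosen adaptively.

\begin{lemma}\label{lem:noise}
Let $\mathcal V:=\sum_t\E v_t$. If $2^J\ge1/\beta$, then Algorithm~\ref{alg:C} satisfies
\[
\sum_t\E\norm{\nu_t}^2\le27(J+1)^2k\mathcal V .
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by $G_0,\dots,G_t$ and by all $o_{j,s}$ and $\zeta''_s$ with $s<t$. Write $\E_t$ for conditional expectation given $\mathcal F_t$. The quantities $x_t,P_t,\tau_t,v_t,c_{j,t}$ are $\mathcal F_t$-measurable.

\emph{Conditional law of the noise.} We claim that, given $\mathcal F_t$, the vectors $z_{0,t},\dots,z_{J,t}$ are independent, with
\[
z_{j,t}\sim\mathcal N(m_{j,t},\Sigma_{j,t}),\qquad\Sigma_{j,t}\preceq v_tI .
\]
This holds at $t=0$, with $m_{j,0}=0$. Given $\mathcal F_t$, each $o_{j,t}$ is a fixed linear function of $z_{j,t}$ plus its own independent Gaussian noise. Conditioning on these observations preserves Gaussianity and independence, and it does not increase the covariances. The variables $\zeta''_t$ and $G_{t+1}$ give no further information about the $z_{j,t}$. Finally, $z_{j,t+1}=qz_{j,t}+\tau_{t+1}\zeta_{j,t+1}$, and $\tau_{t+1}$ is $\mathcal F_{t+1}$-measurable. Hence $\Sigma_{j,t+1}\preceq(q^2v_t+\tau_{t+1}^2)I=v_{t+1}I$, which proves the claim.

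Define the innovation $i_{j,t}:=o_{j,t}-P_tm_{j,t}$. Its conditional covariance is $S_{j,t}:=P_t\Sigma_{j,t}P_t+2^jv_tP_t$. The Gaussian conditioning formula gives
\[
m_{j,t+1}=q(m_{j,t}+h_{j,t}),\qquad h_{j,t}:=\Sigma_{j,t}P_tS_{j,t}^{+}\,i_{j,t},
\]
where $S^+$ is the pseudoinverse. Both $i_{j,t}$ and $h_{j,t}$ have conditional mean zero. Since $P_t$ has rank at most $k$ and $S_{j,t}^+\preceq P_t/(2^jv_t)$,
\begin{equation}\label{eq:innov}
\E_t\norm{i_{j,t}}^2\le2^{j+1}kv_t,\qquad
\E_t\norm{h_{j,t}}^2\le\frac{\tr(P_t\Sigma_{j,t}^2P_t)}{2^jv_t}\le2^{-j}kv_t .
\end{equation}

\emph{The top level has small bias.} By~\eqref{eq:innov}, we have $\E\norm{m_{J,t+1}}^2\le q^2\E\norm{m_{J,t}}^2+2^{-J}k\E v_t$. Sum over $t$, and use $m_{J,0}=0$ and $1-q^2\ge\beta\ge2^{-J}$. This gives
\begin{equation}\label{eq:top}
\sum_t\E\norm{m_{J,t}}^2\le k\mathcal V .
\end{equation}

\emph{The corrections track the differences of biases.} For $j<J$, let $e_{j,t}:=m_{j,t}-m_{j+1,t}-c_{j,t}$, so that $e_{j,0}=0$. Since $o_{j,t}-o_{j+1,t}-P_tc_{j,t}=P_te_{j,t}+i_{j,t}-i_{j+1,t}$, we obtain
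\[
e_{j,t+1}=q\big[(I-2^{-j}P_t)e_{j,t}+\eta_{j,t}\big],\qquad
\eta_{j,t}:=h_{j,t}-h_{j+1,t}-2^{-j}(i_{j,t}-i_{j+1,t}).
\]
Here $\E_t\eta_{j,t}=0$. By~\eqref{eq:innov} and Minkowski's inequality,
\[
\E_t\norm{\eta_{j,t}}^2\le\big(1+2^{-1/2}+\sqrt2+2\big)^2\,2^{-j}kv_t\le27\cdot2^{-j}kv_t .
\]
Also, $\norm{(I-2^{-j}P_t)e}^2\le\norm e^2-2^{-j}\norm{P_te}^2$ for every vector $e$. Therefore
\[
\E_t\norm{e_{j,t+1}}^2\le\norm{e_{j,t}}^2-2^{-j}\norm{P_te_{j,t}}^2+27\cdot2^{-j}kv_t .
\]
Taking expectations and telescoping yields
\begin{equation}\label{eq:track}
\sum_t\E\norm{P_te_{j,t}}^2\le27k\mathcal V .
\end{equation}

\emph{Combining the levels.} By the definition of $e_{j,t}$,
\[
\nu_t=i_{0,t}+P_tm_{J,t}+\sum_{j<J}P_te_{j,t}.
\]
Apply Minkowski's inequality with~\eqref{eq:innov}, \eqref{eq:top} and~\eqref{eq:track}:
\[
\Big(\sum_t\E\norm{\nu_t}^2\Big)^{1/2}\le\big(\sqrt2+1+\sqrt{27}\,J\big)\sqrt{k\mathcal V}\le\sqrt{27}\,(J+1)\sqrt{k\mathcal V}.\qedhere
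\]
\end{proof}

\subsection{Convergence of ZO-C}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
Let $X:=(L\Delta M\rho^2)^{2/3}$. The choice of $T$, together with $\lceil y\rceil^2\le2y^2+2$, gives
\begin{equation}\label{eq:T}
\frac{L\Delta}T\le X,\qquad 2M^2\beta^2=8M^2\rho^4T^2\le16X+16M^2\rho^4 .
\end{equation}
First suppose that $\beta>1$. If $\rho^2>1/2$, then $13M^2\rho^2>M^2$. Otherwise,~\eqref{eq:T} gives $2M^2<16X+8M^2\rho^2$. This proves the last claim of the theorem.

Now let $\beta\le1$, so that $\rho^2\le1/2$. Put $g_t:=P_t\nabla f(x_t)$ and $A:=\sum_t\E\norm{\tilde g_t}^2$. Since $\tilde g_t$ lies in the range of $P_t$, smoothness gives
\[
f(x_{t+1})-f(x_t)\le-\frac{\ip{g_t}{\tilde g_t}}{2L}+\frac{\norm{\tilde g_t}^2}{8L}
=\frac1{4L}\Big(\norm{\tilde g_t-g_t}^2-\norm{g_t}^2-\frac12\norm{\tilde g_t}^2\Big).
\]
We have $\tilde g_t-g_t=\nu_t+r_t+7\kappa\omega\sqrt TP_t\zeta''_t$. The last term is centered given the others, and its second moment is at most $49k\kappa^2T\omega^2\le\omega^2$. Summing over $t$, we get
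\begin{equation}\label{eq:descent}
\sum_t\E\norm{g_t}^2+\frac A2\le4L\Delta+2\sum_t\E\norm{\nu_t}^2+3T\omega^2 .
\end{equation}

Next we bound $\mathcal V$. We have $v_t=\sum_{s\le t}q^{2(t-s)}\tau_s^2$. For $s\ge1$,
\[
\tau_s^2\le98(J+1)\kappa^2T\big(\beta^2M^2+\norm{\tilde g_{s-1}}^2/4\big).
\]
Hence
\[
\mathcal V\le T\tau_0^2+\frac1\beta\sum_{s=1}^{T-1}\E\tau_s^2\le49(J+1)\kappa^2\Big(TM^2+2T^2\beta M^2+\frac{TA}{2\beta}\Big).
\]
Since $\beta\ge\kappa^2\ge n^{-2}\ge2^{-J}$, Lemma~\ref{lem:noise} applies. Using $27\cdot49=1323$ and $\beta=2\rho^2T$, it gives
\[
\sum_t\E\norm{\nu_t}^2\le TM^2\rho^2+4T^3M^2\rho^4+\frac A4 .
\]
Substitute this into~\eqref{eq:descent}. The terms in $A$ cancel. By~\eqref{eq:T}, $\omega\le M\rho$ and $\rho^2\le1/2$,
\[
\frac1T\sum_t\E\norm{g_t}^2\le\frac{4L\Delta}T+8M^2\rho^4T^2+2M^2\rho^2+3\omega^2\le20X+13M^2\rho^2 .
\]
Finally, $\norm{\nabla f(x_t)}^2=\norm{g_t}^2+\min_w\norm{\nabla f(x_t)-G_tw}^2$, which proves~\eqref{eq:main}.
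\end{proof}

\subsection{Convergence of ZO-R}

\begin{proof}[Proof of Theorem~\ref{thm:R}]
Let $\ell_t(w):=\norm{G_tw-\nabla f(x_t)}^2$. Smoothness gives $2L(f(x_{t+1})-f(x_t))\le\ell_t(w_t)-\norm{\nabla f(x_t)}^2$, so
\begin{equation}\label{eq:Rdescent}
\sum_t\E\norm{\nabla f(x_t)}^2\le2L\Delta+\sum_t\E\ell_t(w_t).
\end{equation}
Fix $w$ with $\norm w\le1$, and let $\E_t$ condition on everything drawn before $\zeta_t$. Since $G_t^\top P_t=G_t^\top$, we have $\E_ts_t=G_t^\top(G_tw_t-\nabla f(x_t)-r_t)$. Expanding the square and using $\norm{G_t}\le\sqrt kM$ gives
\[
\ell_t(w_t)-\ell_t(w)\le2\ip{\E_ts_t}{w_t-w}-\norm{G_t(w_t-w)}^2+4\sqrt kM\omega .
\]
Projection onto the unit ball is non-expansive in $\norm\cdot_{H_t}$, so
\[
2\ip{s_t}{w_t-w}\le\norm{w_t-w}_{H_t}^2-\norm{w_{t+1}-w}_{H_t}^2+\norm{s_t}_{H_t^{-1}}^2 .
\]
Since $\norm{w_t-w}_{H_t}^2-\norm{G_t(w_t-w)}^2=\norm{w_t-w}_{H_{t-1}}^2$, these inequalities telescope to
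\begin{equation}\label{eq:regret}
\sum_t\E[\ell_t(w_t)-\ell_t(w)]\le M^2+\sum_t\E\norm{s_t}_{H_t^{-1}}^2+4\sqrt kM\omega T .
\end{equation}
We have $\norm{G_tw_t-\hat g_t}\le3\sqrt kM$. Applying $1-y\le-\log y$ to the eigenvalues of $H_t^{-1}H_{t-1}$, we get
\[
\E_t\norm{s_t}_{H_t^{-1}}^2\le(9kM^2+\sigma^2)\tr(H_t^{-1}G_t^\top G_t)\le(9kM^2+\sigma^2)\log\frac{\det H_t}{\det H_{t-1}} .
\]
The logarithms sum to at most $k\log(1+T)$, because $\tr H_{T-1}\le kM^2(1+T)$. Combine this with~\eqref{eq:Rdescent} and~\eqref{eq:regret}, and minimize over $w$:
\[
\frac1T\sum_t\E\norm{\nabla f(x_t)}^2\le\gf^2+\frac{2L\Delta+M^2}T+\Big(\frac{9k}T+64\kappa^2\Big)kM^2\log(1+T)+4\sqrt kM\omega .
\]
By the choices of $T$ and $\omega$, the excess is at most $kM^2\kappa^2(6+73\log(1+T))\le82kM^2\kappa^2\log(1+T)$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:low}

In this appendix, $C$ denotes an absolute constant that may change between occurrences.

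\subsection{A Fingerprinting Lemma}

We use the fingerprinting method~\cite{buv,trace} in its score form~\cite{score}. We place the prior on a product of circles, so that every block of the mean stays away from zero even when $k$ is small.

Let $u(\phi):=(\cos\phi,\sin\phi)$. Draw $\phi_1,\dots,\phi_N$ independently and uniformly from $[0,2\pi)$. Draw $n_0$ records $\xi_i=(u(\phi_l+\alpha_{il}))_{l\le N}\in\R^{2N}$, where the angles $\alpha_{il}$ are independent with density $(2+\cos\alpha)/(4\pi)$. Then
\[
\mu:=\E[\xi_i\mid\phi]=\tfrac14(u(\phi_l))_{l\le N}.
\]
The average $\bar\xi$ of these records satisfies $\E\norm{\bar\xi-\mu}^2\le N/n_0$. Our hard datasets consist of these $n_0$ records and $n-n_0$ records with zero loss.

\begin{lemma}\label{lem:fp}
If $\Psi\in\R^{2N}$ is the output of an $(\eps,\delta)$-DP algorithm and $\norm\Psi\le1$, then $\E\ip\Psi\mu\le\frac{n_0}2(\eps+\delta\sqrt N)$.
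\end{lemma}

\begin{proof}
The score of record $i$ with respect to $\phi_l$ is $S_{il}=\sin\alpha_{il}/(2+\cos\alpha_{il})$. The scores are independent, centered and bounded by $1$. Since $u''=-u$, integration by parts in $\phi_l$ gives
\[
\E\ip{\Psi_l}{u(\phi_l)}=\E\ip{\partial_{\phi_l}\E[\Psi_l\mid\phi]}{u'(\phi_l)}=\sum_i\E\big[S_{il}\ip{\Psi_l}{u'(\phi_l)}\big].
\]
Thus $4\E\ip\Psi\mu=\sum_i\E Z_i$, where $Z_i:=\sum_lS_{il}\ip{\Psi_l}{u'(\phi_l)}$ and $|Z_i|\le\sqrt N$.

Define $Z_i'$ with the same scores, but with the output of a run in which record $i$ is resampled given $\phi$. Given $\phi$, that output is independent of $(S_{il})_l$. So $\E Z_i'=0$ and $\E(Z_i')^2\le1$, and therefore $\E(Z'_i)_+=\E(Z'_i)_-\le1/2$. Condition on $\phi$ and on both datasets, apply DP to the tail events, and integrate. This yields
\[
\E(Z_i)_+\le e^\eps\E(Z'_i)_++\delta\sqrt N,\qquad\E(Z_i)_-\ge e^{-\eps}\E(Z'_i)_--\delta\sqrt N .
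\]
Hence $\E Z_i\le\sinh\eps+2\delta\sqrt N\le2(\eps+\delta\sqrt N)$.
\end{proof}

\subsection{A Periodic Hard Instance}

Like the chain of Carmon et al.~\cite{carmon}, our loss activates its blocks in sequence. Because our algorithms can read the whole loss, we must also make every approximate solution depend on the inactive blocks.

\paragraph{The private loss.} Let $K\ge4$ be even, and let $p:=\lfloor(k-3)/4\rfloor\ge k/10$. A point is a pair $(s,x)$, where $s\in\R$ and $x=(x_1,\dots,x_K)\in(\R^{2p})^K$. Let $\psi$ be the $K$-periodic function that equals $\cos^2(\pi s/2)$ on $[-1,1]$ and vanishes on the rest of $[-K/2,K/2]$. Define
\begin{gather*}
\psi_j(s):=\psi(s-j),\qquad a_j(s):=2+\int_j^s\Big(\psi_j(s')-\frac1K\Big)\,ds',\\
R_j(s):=\Big(1+\frac{K^2}{\pi^2}\sin^2\frac{\pi(s-j)}K\Big)^{1/4},\qquad\Lambda:=\sup_s\sum_{j=1}^KR_j(s)^{-2}.
\end{gather*}
Call block $j$ \emph{active} at $s$ if $\psi_j(s)>0$. We have $\sum_j\psi_j\equiv1$, and at most one block of each parity is active. Since $\psi$ has integral $1$ over a period, $a_j$ is periodic with values in $[1,3]$. Direct computation gives
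\begin{equation}\label{eq:R}
1\le R_j^2\le K,\quad|R_j'|\le\frac1{2R_j},\quad|R_j''|\le\frac2{R_j^3},\quad R_j\le2\ \text{on the support of }\psi_j .
\end{equation}
In particular, $|a_j'|+|a_j''|\le CR_j^{-2}$. Also $R_j^2\ge\frac2\pi\operatorname{dist}(s-j,K\mathbb Z)$, so $1\le\Lambda\le C\log K$.

Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Let
\[
\Phi_j:=\chi\Big(\frac{\norm{x_j}}{R_j}\Big)\frac{x_j}{R_j},\qquad
E_j:=x_j-\Pi_{R_j}(x_j),\qquad W:=\sqrt{1+\norm E^2},
\]
where $\Pi_R$ is the projection onto the centered ball of radius $R$, and $E=(E_1,\dots,E_K)$. For $\theta=(\theta_1,\dots,\theta_K)$ with every $\norm{\theta_j}\le1$, set
\[
F_\theta(s,x):=\Gamma W-h_\theta,\qquad h_\theta:=\sum_{j=1}^Ka_j\ip{\theta_j}{\Phi_j}.
\]
We choose $\Gamma$ below.

\paragraph{Regularity.} The $j$th summand of $h_\theta$ vanishes when $\norm{x_j}\ge3R_j$. By~\eqref{eq:R} and the chain rule, its $x_j$-gradient has norm at most $C/R_j$. Its $s$-derivative and its Hessian have norm at most $C/R_j^2$. So $h_\theta$ is $C\Lambda$-Lipschitz and $C\Lambda$-smooth. Since the blocks are orthogonal, there is an absolute constant $C_1\ge1$ with
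\begin{equation}\label{eq:C1}
1+\norm{\nabla_xh_\theta}\le C_1\sqrt\Lambda .
\end{equation}
We take $\Gamma:=128C_1^2\Lambda$.

The function $W$ is continuously differentiable, with $\nabla_xW=E/W$ and $\partial_sW=-\sum_jR_j'\norm{E_j}/W$. The vectors $(R_j')_j$ and $(R_j'')_j$ have norm at most $2\sqrt\Lambda$. The maps $E$ and $(\norm{E_j})_j$ are $1$-Lipschitz in $x$ and $\sqrt\Lambda$-Lipschitz in $s$. The map $y\mapsto y/\sqrt{1+\norm y^2}$ is $1$-Lipschitz and bounded by $1$. Hence $W$ is $C\Lambda$-Lipschitz and $C\Lambda$-smooth.

It follows that $F_\theta$ is $B$-Lipschitz and $B$-smooth for some $B$ with $9\le B\le C\Lambda^2$, independent of $\theta$. Since $W\ge1$ and $\norm{\Phi_j}\le3$,
\begin{equation}\label{eq:gap}
F_\theta(0)-\inf F_\theta\le9K .
\end{equation}

\paragraph{The public losses.} We use the following $4p+3\le k$ functions, padded with zero functions:
\[
\arctan s,\qquad W,\qquad Q:=\frac12\sum_jR_jR_j'\norm{\Phi_j}^2,\qquad\sum_{j\equiv b\ (\mathrm{mod}\ 2)}\psi_j(s)\arctan x_{j,l},
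\]
where $b\in\{0,1\}$ and $1\le l\le2p$. They do not depend on $\theta$, and each has a bounded Lipschitz gradient. The span $V(s,x)$ of their gradients contains $(1,0)$. It therefore contains $(0,E)$, $(0,\nabla_xQ)$, and every vector supported on an active block. Let $P$ be the projector onto $V(s,x)$.

\begin{lemma}\label{lem:clock}
Suppose that $\norm{\theta_j}\ge1/8$ for all $j$, and that $\norm{P\nabla F_\theta(s,x)}\le\tau:=1/(200\sqrt\Lambda)$. Then $\frac1K\sum_j\ip{\theta_j}{\Phi_j}\ge1/32$.
\end{lemma}

\begin{proof}
\emph{The point is close to the product of balls.} If $E\ne0$, test the gradient against the unit vector $(0,E/\norm E)\in V$. By~\eqref{eq:C1}, we get $\Gamma\norm E/W\le C_1\sqrt\Lambda$, and this also holds if $E=0$. Hence $\norm E/W\le1/128$. So $\norm E<1$, $W^2<2$, and
\begin{equation}\label{eq:E}
\Gamma\norm E^2\le\frac{2C_1^2\Lambda}\Gamma=\frac1{64}.
\end{equation}
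In particular, $\norm{x_j}<2R_j$ for every $j$. So $\Phi_j=x_j/R_j$ in a neighborhood of $(s,x)$.

\emph{The active blocks are solved.} For an active block $j$,
\[
\norm{\nabla_{x_j}F_\theta}=\Big\lVert\frac{\Gamma E_j}W-\frac{a_j\theta_j}{R_j}\Big\rVert\le\tau,\qquad\Big\lVert\frac{a_j\theta_j}{R_j}\Big\rVert\ge\frac1{16}\ge2\tau .
\]
Thus $E_j\ne0$, and its angle with $\theta_j$ is at most $\pi/6$. The vector $\Phi_j$ is a positive multiple of $E_j$ and has norm greater than $1$. Therefore $\ip{\theta_j}{\Phi_j}\ge1/16$.

\emph{The forces on the clock balance.} Consider
\[
U:=(1,\nabla_xQ)=\big(1,(x_jR_j'/R_j)_j\big)\in V .
\]
By~\eqref{eq:R}, $\norm U^2\le1+\Lambda\le2\Lambda$. Along $U$, each $\Phi_j$ has derivative zero, and $\frac12\norm{E_j}^2$ has derivative $\norm{E_j}^2R_j'/R_j$. Since $a_j'=\psi_j-1/K$,
\[
\ip U{\nabla F_\theta}=\frac\Gamma W\sum_j\frac{R_j'}{R_j}\norm{E_j}^2-\sum_j\psi_j\ip{\theta_j}{\Phi_j}+\frac1K\sum_j\ip{\theta_j}{\Phi_j}.
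\]
The left side is at least $-\tau\sqrt{2\Lambda}\ge-1/128$. The first term on the right is at most $1/128$, by~\eqref{eq:R} and~\eqref{eq:E}. By the previous step, $\sum_j\psi_j\ip{\theta_j}{\Phi_j}\ge1/16$. So the last term is at least $1/16-1/64\ge1/32$.
\end{proof}

\subsection{Optimality of ZO-C}

\begin{proof}[Proof of Theorem~\ref{thm:lowC}]
Let $K$ be the largest even integer not exceeding
\[
K_*:=\min\big\{(L\Delta/(M^2\rho_0))^{2/3},\ \rho_0^{-2}\big\}.
\]
By~\eqref{eq:regime}, we may assume that $K$ exceeds any given absolute constant. Put $N:=Kp$ and $n_0:=\lfloor\sqrt N/(300\eps)\rfloor$. Then
\[
\sqrt K\rho_0/C\le n_0/n\le\sqrt K\rho_0\le1 .
\]
The construction uses $1+2Kp\le d$ coordinates, and all losses ignore the remaining ones.

Give record $\xi$ the loss $y\mapsto\frac{M^2}{LB}F_{\xi/\sqrt p}(Ly/M)$, which is $M$-Lipschitz and $L$-smooth. Compose the public losses with $y\mapsto Ly/M$ as well, and multiply them by a positive constant small enough that they are $M$-Lipschitz and $L$-smooth. Their gradients at $y$ span $V(Ly/M)$. Since $F_\theta$ is affine in $\theta$,
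\[
f(y)=\frac{n_0M^2}{nLB}F_\theta(Ly/M),\qquad\theta:=\bar\xi/\sqrt p .
\]
By~\eqref{eq:gap}, the initial gap is at most $K^{3/2}\rho_0M^2/L\le\Delta$.

Given $\phi$, the component of $\theta_j$ along the $j$th block of $\mu$ is an average of $n_0p$ independent variables in $[-1,1]$ with mean $1/4$. Note that $n_0\ge\sqrt K/300-1$. By Hoeffding's inequality, for large $K$,
\begin{equation}\label{eq:hoeffding}
\Pr\big(\min_j\norm{\theta_j}<1/8\big)\le Ke^{-n_0/128}\le1/400 .
\end{equation}

Evaluate $\Phi=(\Phi_1,\dots,\Phi_K)$ at $L\hat x/M$. Then $\Psi:=\Phi/(3\sqrt K)$ is a DP output of norm at most $1$, and
\[
Z:=\frac1K\sum_j\ip{\theta_j}{\Phi_j}=\frac3{\sqrt N}\ip\Psi{\bar\xi}.
\]
By Lemma~\ref{lem:fp}, for small $c$ and large $K$,
\[
\E Z\le\frac{3n_0\eps}{2\sqrt N}+\frac{3n_0\delta}2+\frac3{\sqrt{n_0}}\le\frac3{200}\le\frac1{64}.
\]
Since $Z\ge-3$, this implies $\Pr(Z<1/32)\ge1/194$. By~\eqref{eq:hoeffding} and Lemma~\ref{lem:clock}, we have $\norm{P\nabla F_\theta}>\tau$ at the output with probability at least $1/400$. Therefore
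\[
\E\norm{P(\hat x)\nabla f(\hat x)}^2\ge\frac1{400}\Big(\frac{n_0M\tau}{nB}\Big)^2\ge\frac{M^2K_*\rho_0^2}{C\Lambda^5}.
\]
Finally, $M^2K_*\rho_0^2=\min\{(L\Delta M\rho_0^2)^{2/3},M^2\}$, and $\Lambda\le C\log n$ because $K\le n^2$. The bound holds on average over the random dataset, so it holds for some dataset.
\end{proof}

\subsection{Optimality of ZO-R and Necessity of a Floor}

\begin{proof}[Proof of Theorem~\ref{thm:lowR}]
For an amplitude $0<A\le M$, give record $\xi\in\R^{2N}$ the loss
\[
f(y;\xi)=\frac{A^2}{2L}\sqrt{1+\norm{Ly/A}^2}-\frac A{2\sqrt N}\ip\xi y ,
\]
ignoring any further coordinates. It is $A$-Lipschitz, $L$-smooth and nonnegative, so the initial gap is at most $n_0A^2/(2nL)$. With $\theta:=\bar\xi/\sqrt N$,
\[
\nabla f(\hat x)=\frac{n_0A}{2n}(\Psi-\theta),\qquad\Psi:=\frac{L\hat x/A}{\sqrt{1+\norm{L\hat x/A}^2}} .
\]
Suppose that $n_0\le\sqrt N/(32\eps)$. Since $n_0\delta\le1/32$, Lemma~\ref{lem:fp} gives
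\[
\E\norm{\theta-\Psi}\ge\E\ip{\theta-\Psi}{4\mu/\sqrt N}\ge\frac14-2n_0\Big(\frac\eps{\sqrt N}+\delta\Big)\ge\frac18 .
\]
Hence, on some dataset,
\begin{equation}\label{eq:mean}
\E\norm{\nabla f(\hat x)}^2\ge\Big(\frac{n_0A}{16n}\Big)^2 .
\end{equation}
The same conclusion holds for $n_0=1$ and any $N$. To see this, compare the records $\xi$ and $-\xi$. By DP, for one of them the event $\ip\Psi\theta\le0$ has probability at least $1/5$, and on this event $\norm{\Psi-\theta}\ge1$.

For (a), take $A=M$, $N=\lfloor(k-1)/2\rfloor$ and $n_0=\max\{1,\lfloor\sqrt N/(32\eps)\rfloor\}$. Then $\rho_0/C\le n_0/n\le\rho_0$, and the gap is at most $\Delta$ by~\eqref{eq:regime}. As public losses, use the first term of $f(y;\xi)$ and the $2N$ functions $-My_l/2$. At every point, $\nabla f$ is the combination of their gradients with the fixed weights $\frac{n_0}n(1,\theta)$. These weights have norm at most $\sqrt2\rho_0\le1$, so $\gf=0$. Now~\eqref{eq:mean} proves the claim.

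For (b), take $A=\gamma$, $n_0=n$ and $N=\lceil(32n\eps)^2\rceil$, and let all public losses be zero. The gap is at most $\gamma^2/(2L)\le\Delta$. Since $\norm{\nabla f}\le\gamma$ everywhere, the data are $\gamma$-similar. Then~\eqref{eq:mean} gives the lower bound $\gamma^2/256$.
\end{proof}

\end{document}
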